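# Weak noise sustains chaotic bursts in the excitation-inhibition Kuramoto model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the excitation-inhibition Kuramoto model of Montbrió and Pazó, noise and Lorentzian heterogeneity affect the stability of incoherence only through their sum, and they appeared to produce the same global dynamics. We show that they do not. We study two infinite populations of identical noisy oscillators with symmetric couplings, in the regime where inhibition is faster than excitation and incoherence is unstable. For almost all parameters in this regime and all sufficiently weak noise, there are solutions that burst in and out of synchrony at freely chosen long intervals. The topological entropy stays bounded away from zero as the noise vanishes. We also obtain the weak-noise stability criterion of the only steady rhythm, away from a discrete family of resonances, and an open set of parameters where no steady state is stable.

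---

Lorentzian heterogeneity is widely used as a solvable substitute for noise in populations of oscillators. It yields the same linear threshold [1], and it permits the Ott-Antonsen (OA) reduction [2]. Montbrió and Pazó used this reduction to analyze their excitation-inhibition Kuramoto model (EI-KM) [3]. They obtained rhythms of constant amplitude, and their simulations showed no states of varying amplitude. On perturbative and numerical grounds, they reported the same picture with noise.

Their phase diagram contains a regime that deserves a second look. When inhibition is faster than excitation, the rhythm remains only partially synchronized as the disorder tends to zero, and its damping disappears. Does the *kind* of disorder then decide the dynamics, however weak it is? In this Letter we show that it does. Each burst of synchrony lets the noise push the populations off the OA manifold. The displacement persists between bursts and controls their timing.

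The closest earlier work is that of Tyulkina et al. [4]. They identified the term by which noise drives a population off the OA manifold, and found in a chimera model that weak noise stabilizes a neighborhood of that manifold whose size vanishes with the noise. Without noise, chaos off the manifold has been observed numerically [5], but it relies on the Watanabe-Strogatz constants of motion [6], which noise destroys. Numerical mean-field chaos is also known in phase-lagged Kuramoto populations [7], in noisy excitable networks [8], and under blinking coupling [9]. Recent papers treat noiseless partial synchrony in bipartite networks [10], and a symmetry-breaking instability common to Cauchy and Gaussian noise [11]. Here chaos is proved for the full Fokker-Planck equations, uniformly in weak noise, in a subspace where the OA dynamics is integrable.

*The noisy EI-KM:* The model of Ref. [3], with Dirac pulses and no heterogeneity, is

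$$\dot\theta_i^\sigma=\omega_\sigma+\xi_i^\sigma+\frac1N\sum_{j=1}^N\Big\{K_{\sigma E}[1-\cos(\theta_i^\sigma-\theta_j^E)]-K_{\sigma I}[1-\cos(\theta_i^\sigma-\theta_j^I)]\Big\}.$$

Here $\sigma\in\{E,I\}$, and the $\xi_i^\sigma$ are independent Gaussian white noises with correlation $2D\delta(t-t')$. As in Ref. [3], we take $K_{EI}=K_{IE}=K$, $K_{EE}=K_{II}=\epsilon K$ and $N\to\infty$. We choose time units with $K=2$ and define

$$s=(\omega_I-\omega_E)/K,\qquad b=\epsilon-1,\qquad \nu=2b-s,\qquad c=\epsilon-\nu .$$

In the frame rotating at $(\omega_E+\omega_I)/2$, let $f_1$ and $f_2$ be the densities of $\theta^E$ and $-\theta^I$, and let $Z_j=\int e^{i\theta}f_j\,d\theta$. Then

$$\partial_tf_j=-\partial_\theta\big\{[\nu+2\,\mathrm{Im}(h_je^{-i\theta})]f_j\big\}+D\partial_\theta^2f_j,\qquad h_j=-i(\epsilon Z_j-\bar Z_{3-j}).\tag{1}$$

The amplitudes are $R_j=|Z_j|$, and $\arg(Z_1Z_2)$ is the phase lead of excitation. The moments $a_l=\langle e^{il\theta}\rangle$ of either population satisfy

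$$\dot a_l=l(i\nu a_l+ha_{l-1}-\bar ha_{l+1})-Dl^2a_l .\tag{2}$$

We work in the region

$$\mathcal W:\qquad \max(0,b-2)<s<b .$$

There inhibition is faster than excitation, and $|c|<1$. Incoherence has eigenvalues $-D\pm\kappa$, with $\kappa=\sqrt{1-c^2}$, so it is unstable for weak noise.

The *mirror-symmetric* states $f_1=f_2$ form an invariant set. For $D=0$, those on the OA manifold $a_l=Z^l$ obey a planar equation $\dot Z=F(Z)$. With $x=|Z|^2$, $y=1-x$ and $\Phi=2\arg Z$, it reads [3]

$$\dot x=2xy\sin\Phi,\qquad \dot\Phi=2[\nu-(1+x)(\epsilon-\cos\Phi)].$$

This flow conserves

$$\mathcal H(Z)=x\,(c+\nu x/2-\cos\Phi)/y^2 .$$

The rhythm of Ref. [3] is the center at $\Phi=0$, $x=x_*\equiv1-s/b$. The level $\mathcal H=0$ consists of the saddle $Z=0$ and two homoclinic loops $\pm Z_h(t)$. In the time $\tau$ defined by $d\tau=y\,dt$, they are

$$x=\frac{2\kappa^2/\nu}{\cosh2\kappa\tau+c},\qquad \tan\frac\Phi2=-\sqrt{\frac{1-c}{1+c}}\tanh\kappa\tau .\tag{3}$$

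Each loop is one burst of synchrony, of height $x_m=2(b-s)/(2b-s)<1$. For a mirror-symmetric solution of Eq. (1), we call $t$ a *burst time* if $Z(t)$ is real and $Z(t)^2>x_m/2$.

*Noise as a pump:* Every phase density has a unique conformal barycenter $z$, $|z|<1$ [12], defined by

$$\langle\zeta\rangle=0,\qquad \zeta=\frac{e^{i\theta}-z}{1-\bar ze^{i\theta}} .$$

The moments $m_n=\langle\zeta^n\rangle$, $n\ge2$, all vanish exactly on the OA manifold, where $z=Z$. Without noise their moduli are conserved [5,6]; perturbation theory in such variables goes back to Ref. [13]. From now on $x=|z|^2$ and $y=1-x$. We use the norm $\|m\|^2=\sum_{n\ge1}|m_n|^2/n$, and write $m'$ for the tail $(m_n)_{n\ge3}$.

For $|z|$ bounded away from 1 and small $\|m\|$, Section I of the Supplemental Material gives

$$\dot m_2=(2i\omega-4D)m_2-2Dz^2/y^2+O(D|z|\,\|m\|),\tag{4}$$

$$\frac{d}{dt}\mathcal H(Z)=\mathrm{Im}[g(Z)m_2]+O\big(|Z|^2(D+\|m'\|+|m_2|^2)\big).\tag{5}$$

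Here $\omega=\nu+O(|Z|^2)$ is real and $g=O(|Z|^2)$. Between bursts, $m_2$ rotates and decays slowly. To leading order, a burst adds $-DP$ to $m_2$ and changes $\mathcal H$ by $G\,\mathrm{Im}\,m_2$, with $m_2$ evaluated at the burst time. The coefficients are real Melnikov-type integrals [14] along Eq. (3):

$$P=2\int_{-\infty}^{\infty}\frac{x}{y^3}e^{-i\Phi-2i\nu\tau}d\tau,\qquad G=2\int_{-\infty}^{\infty}\frac xy(1-ce^{i\Phi})(\epsilon-e^{i\Phi})e^{2i\nu\tau}d\tau .\tag{6}$$

*Chaotic bursts:* Pumping and decay are both proportional to $D$. Suitably phased bursts, a time $T$ apart, therefore maintain $|m_2|\approx|P|/(4T)$ however weak the noise is. Our main result makes this precise.

**Theorem 1.** *The condition $PG\ne0$ holds on an open subset of $\mathcal W$ of full measure. At each such parameter point there is a constant $\Lambda>1$ with the following property. Suppose that $D>0$ and*

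$$\Lambda\le T_+\le\frac1{\Lambda D},\qquad \Lambda\ln T_+\le T_-\le T_+ .$$

*Let $T_0,T_1,\dots$ be any sequence in $[T_-,T_+]$. Then Eq. (1) has a smooth mirror-symmetric solution with $\|f_1(\cdot,0)-1/2\pi\|_\infty\le\Lambda D$ which, after finitely many preliminary bursts, has consecutive burst times $t_0<t_1<\cdots$ satisfying*

$$T_j\le t_{j+1}-t_j\le T_j+\Lambda .$$

*For all $t\ge t_0$,*

$$|Z(t)|\le\Lambda e^{-\kappa\min_j|t-t_j|/2},\qquad |a_2-Z^2|\ge\frac1{\Lambda T_+}.\tag{7}$$

*For all sufficiently small $D>0$, the topological entropy of Eq. (1) exceeds a positive constant independent of $D$.*

Entropy refers to the semiflow on the weakly compact space of pairs of probability measures. The proof is in Section II of the Supplemental Material.

For fixed $T_\pm$, a perturbation of incoherence of size $D$ thus reaches a distance from the OA manifold that does not shrink with $D$. Taking instead $T_+=1/(\Lambda D)$ allows any sequence of intervals from order $\ln(1/D)$ to order $1/D$. Lorentzian heterogeneity produces no source term like that in Eq. (4). Its mirror-symmetric OA dynamics is planar [3] and cannot be chaotic.

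*Fate of the steady rhythm:* We call a state *steady* if both original phase densities rotate rigidly at a common frequency. We call it *stable* if all its eigenvalues, apart from a simple zero due to rotation, have negative real part. For $D=0$, small oscillations about the center have frequency $2\sqrt{sx_*}$, while $m_n$ rotates at frequency $ns$. Noise couples the collective oscillation back to $m_2$. The outcome depends on

$$\beta_1=1+3x_*-\frac{x_*(1-x_*)}b,\qquad \beta_2=4+18x_*+5x_*^2,$$

$$\rho_1=-\beta_1+\frac{x_*(1-4x_*^2)}{s-x_*},\qquad \rho_2=-\beta_2-\frac{x_*(1-4x_*^2)}{s-x_*}.\tag{8}$$

**Theorem 2.** *Fix parameters in $\mathcal W$. For all sufficiently small $D>0$:*

*(a) Apart from incoherence there is exactly one steady state, up to rotation. It has $R_1=R_2=\sqrt{x_*}+O(D)$.*

*(b) Suppose $2\sqrt{x_*/s}\notin\{2,3,\dots\}$. Then this state has two pairs of eigenvalues with real parts $D\rho_{1,2}/(1-x_*)^2+O(D^2)$. It is stable if both $\rho_1$ and $\rho_2$ are negative, and unstable if either is positive.*

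*(c) If $s=x_*$, that is $s=1-1/\epsilon$, and $\epsilon\ne2$, it has an eigenvalue with real part*

$$\sqrt{\frac{D(\epsilon-1)\,|\epsilon-2|\,(3\epsilon-2)}{2\epsilon}}+O(D).$$

The proof is in Section III of the Supplemental Material. The resonance in (c) lies in $\mathcal W$ for $1<\epsilon<2+\sqrt3$. The poles in Eq. (8) have opposite signs, so for $\epsilon\neq2$ the instability extends to both sides of the resonance, over a width that does not vanish with $D$. This is a dissipation-induced instability in the sense of Ref. [15].

For example, take $\epsilon=3$, as in Fig. 3(d) of Ref. [3], and $\omega_I-\omega_E=K/2$. Then $x_*=3/4$ and $\rho_1=19/32$. The rhythm is stable with weak Lorentzian heterogeneity [3], but with weak noise perturbations grow at the rate $19D/2+O(D^2)$.

*Conclusions:* For the symmetric EI-KM in the region $\mathcal W$, we have established the following effects of weak noise. (i) For almost all parameters it sustains chaotic bursting, with entropy bounded below uniformly in $D$. (ii) Such bursting can start within $O(D)$ of incoherence and then stay a fixed distance from the OA manifold. (iii) On an open set of parameters, sufficiently weak noise leaves no stable steady state.

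We have not proved that the chaotic solutions belong to an attractor. Nor have we estimated how large $K/D$ must be, so these results need not conflict with simulations at moderate coupling.

---

# Supplemental Material

Constants denoted by $C$, or implied by $O(\cdot)$, are independent of $D$.

## I. Möbius variables with noise

Put $m_0=1$, $m_1=0$, and

$$(Bm)_n=\frac ny\,[zm_{n-1}+(1+x)m_n+\bar zm_{n+1}].$$

Since $\partial_\theta\zeta=i(z+\zeta)(1+\bar z\zeta)/y$, we have $\langle\partial_\theta^2\zeta^n\rangle=-(B^2m)_n$. The barycenter depends smoothly on the density, by the implicit function theorem and $|m_2|<1$. Define $u$ and $\omega$ by

$$\dot z=i\nu z+h-\bar hz^2+Dyu,\qquad \omega=\nu+2\,\mathrm{Im}[(h-Du)\bar z].\tag{S1}$$

Differentiating $\zeta$ along the drift of Eq. (1) gives $\dot\zeta=i\omega\zeta-D(u-\bar u\zeta^2)$. Hence, exactly,

$$\dot m_n=in\omega m_n-Dn(um_{n-1}-\bar um_{n+1})-D(B^2m)_n .\tag{S2}$$

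The case $n=1$ determines $u$:

$$u-\bar um_2=-[(1+x)(z+3\bar zm_2)+2\bar z^2m_3]/y^2 .\tag{S3}$$

In particular $u=O(|z|)$. With $\ell=1+4x+x^2$,

$$(B^2m)_2=\frac2{y^2}\,[z^2+2\ell m_2+5(1+x)\bar zm_3+3\bar z^2m_4],$$

which proves Eq. (4).

For the tail we use the inner product with weights $1/n$, as in Dietert's energy method [16]. The first two operators on the right of Eq. (S2) are then skew, and $B$ is symmetric. Moreover,

$$\|Bm'\|\,\|m'\|\ge\langle Bm',m'\rangle\ge3\,\frac{1-|z|}{1+|z|}\,\|m'\|^2 .$$

The only source in the tail equations is $O(D|z||m_2|)$, at $n=3,4$. Therefore

$$\frac d{dt}\|m'\|\le-9D\Big(\frac{1-|z|}{1+|z|}\Big)^2\|m'\|+CD|z||m_2| .\tag{S4}$$

Expanding $e^{i\theta}=z+y\zeta/(1+\bar z\zeta)$ gives

$$Z=z+y\sum_{n\ge2}(-\bar z)^{n-1}m_n,\qquad a_2-Z^2=y^2m_2+O(\|m'\|+|m_2|^2).\tag{S5}$$

By Cauchy-Schwarz, $|Z-z|\le\|m\|$. For mirror-symmetric states, Eq. (2) gives

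$$\dot Z=F(Z)-DZ-\bar h\,(a_2-Z^2).\tag{S6}$$

Equation (5) follows, with $g$ defined by $\mathrm{Im}[g(Z)w]=d\mathcal H_Z[-\bar h(1-|Z|^2)^2w]$ for $w\in\mathbb C$.

## II. Proof of Theorem 1

### A. The two integrals

On the loops, with $D=0$, we have $\cos\Phi=c+\nu x/2$. It follows that

$$\dot\Phi=-\nu xy,\qquad \omega=\nu y^2,\qquad \partial_x\mathcal H=\frac{\nu x}{2y^2},\qquad \partial_\Phi\mathcal H=\frac{x\sin\Phi}{y^2}.$$

Consequently

$$\Theta(t)\equiv\int_0^t\omega\,dt=\Phi+\nu\tau,\qquad g=2x(e^{-i\Phi}-c)(\epsilon e^{-i\Phi}-1).$$

Equation (6) thus says that $P=2\int z^2y^{-2}e^{-2i\Theta}dt$ and $G=\int ge^{2i\Theta}dt$. Both are real, because reversing time conjugates the integrands. Write $G=G_-+G_+$ for the contributions of $t<0$ and $t>0$.

In the variable $\kappa\tau$, the integrands are analytic in the parameters and decay exponentially, also for nearby complex parameters. So $P$ and $G$ are real analytic on the connected set $\mathcal W$.

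Fix $0<b<2$ and let $s\to0$. The contributions from outside a small fixed neighborhood of $\tau=0$ stay bounded. Inside it, $y=O(s+\tau^2)$, and the real parts of both integrands exceed a positive constant times $1/y$. For $G$ this uses $(1-c)(\epsilon-1)\to b^2$. Hence $P,G\to+\infty$. The zero set of $PG$ is therefore relatively closed and has measure zero.

### B. One passage near incoherence

Consider a curve satisfying $|\dot Z-F(Z)|\le\eta|Z|$, with $\eta$ small. Suppose it has a burst at $t=0$, with $\mathcal H=O(\eta)$.

Let $(\xi_u,\xi_s)$ be linear eigencoordinates at the saddle. Fix a small box about the origin in which, for small $\eta$,

$$|\dot\xi_u-\kappa\xi_u|,\ |\dot\xi_s+\kappa\xi_s|\le\tfrac\kappa2\max(|\xi_u|,|\xi_s|).$$

By Gronwall's inequality, the curve follows a loop into the box and enters with $|\xi_u|<|\xi_s|$. While this inequality holds, $|\xi_s|$ decays at rate at least $\kappa/2$. If it holds forever, set $t^*=T=\infty$.

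Otherwise the curve crosses $|\xi_u|=|\xi_s|\neq0$ transversally at a time $t^*$. Then $|\xi_u|$ dominates and grows at rate at least $\kappa/2$ until the curve leaves the box. Since $\dot{\mathcal H}=O(\eta|Z|^2)$, we still have $\mathcal H=O(\eta)$ at the exit. The curve is therefore within $O(\eta)$ of an outgoing branch. It follows that branch to its next burst time $T$, where it crosses the real axis transversally.

In both cases,

$$|Z|\le Ce^{-\kappa t/2}\ \text{ on }[0,t^*],\qquad |Z|\le Ce^{-\kappa(T-t)/2}\ \text{ on }[t^*,T].\tag{S7}$$

In particular $\int|Z|\,dt\le C$. This last bound also holds on any initial part of the passage on which the hypothesis on $\dot Z$ holds.

The quadratic part of $\mathcal H$ is a nonzero multiple of $\xi_u\xi_s$. For a small enough box, it follows that

$$0<|\mathcal H(t^*)|\le Ce^{-\kappa T/2}\qquad\text{if }T<\infty .\tag{S8}$$

If $T=\infty$, we interpret $\mathcal H(t^*)$ as its limit, which is zero.

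### C. From one burst to the next

Assume $PG\ne0$. The geometry resembles that of Shilnikov's saddle-focus [14]. We use stretching along paths [17], which requires only continuity.

Fix a small angle $\alpha>0$, put $\varrho=\frac12|G|\sin\alpha$, and then take $\delta>0$ small. Call a state at a burst time *admissible* if, with $r=|m_2|$,

- (A1) $D/\delta\le r\le\delta$,
- (A2) $\|m'\|\le\delta r$,
- (A3) $|\mathcal H-\mathrm{Im}(G_-m_2)|\le\varrho r$,
- (A4) $|\arg(-Pm_2)|\le\alpha$.

A *crossing* is a continuous path of smooth admissible states whose two ends have $\arg(-Pm_2)=-\alpha$ and $+\alpha$.

**Lemma.** *There are constants $A$ and $L$ such that the following holds for small $\delta$. Take a crossing on which $r\ge r_-$, and a number $T'$ with*

$$\delta^{-2}+A\ln(1/r_-)\le T'\le\delta^2/D-L .\tag{S9}$$

*Then there is a closed subpath on which the next burst time $T$ lies in $[T',T'+L]$, and whose states at time $T$ form a crossing. On this subpath,*

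$$|m_2(T)|=e^{-4DT}r+(1-e^{-4DT})\hat r,\qquad \frac{|P|}{10T}\le\hat r\le\frac{|P|}{2T}.\tag{S10}$$

*Proof.* Constants are independent of $\delta$. The symbol $o(\cdot)$ refers to $\delta\to0$, uniformly in $D$ and in the admissible state.

*Step 1: bounds during a passage.* As long as $|m_2|\le2r$ and $\|m'\|\le2\delta r$, Eq. (S6) shows that Section II.B applies with $\eta=O(r)$. Equations (4) and (S4) then give

$$|m_2|\le r+CD,\qquad \|m'\|\le\delta r+CDr .$$

Since $D\le\delta r\le\delta^2$, these improve the assumed bounds. The bounds therefore hold up to time $T$, even if $T=\infty$.

On bounded intervals after the burst, $Z=\pm Z_h+o(1)$ and $m_2=m_2(0)e^{2i\Theta}+o(r)$. In particular $t^*\to\infty$ as $\delta\to0$. Integrating Eq. (5), with Eq. (S7) to control the tails, gives

$$\mathcal H(t^*)=\mathcal H(0)+\mathrm{Im}[G_+m_2(0)]+o(r).$$

By (A3), $|\mathcal H(t^*)-G\,\mathrm{Im}\,m_2(0)|\le\varrho r+o(r)$.

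*Step 2: choosing the interval.* At the two ends of the crossing, $\mathcal H(t^*)$ thus has opposite signs and modulus at least $\varrho r/2$. By Eq. (S8), both ends have $T\le A\ln(1/r)<T'$, for a fixed $A>2/\kappa$.

Along the path, $T$ is continuous with values in $(0,\infty]$. Where $T$ is finite, both $T$ and $t^*$ are continuous by transversality. Where it is infinite, continuity follows from continuous dependence on bounded time intervals.

If $T$ were finite everywhere, $\mathcal H(t^*)$ would be continuous and nonzero, and could not change sign. So $T=\infty$ somewhere. Hence there is a closed subpath on which $T$ runs from $T'$ to $T'+L$ without leaving that interval.

*Step 3: choosing the phase.* On this subpath $DT\le\delta^2$, so $|m_2|=r(1+O(\delta))$ throughout the passage. Equations (4) and (S7) give, for a continuous lift of the argument,

$$\arg m_2(T)=\arg m_2(0)+2\nu T+O(1).$$

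For a large fixed $L$, this quantity varies by more than $4\pi$. Pass to a closed subpath on which $\arg(-Pm_2(T))$ runs across $[-\alpha,\alpha]$, modulo $2\pi$, without leaving it. This gives (A4) and the end conditions at time $T$.

*Step 4: the remaining conditions.* Just before time $T$ the solution again follows a loop. As in Step 1,

$$\mathcal H(T)=\mathcal H(t^*)+\mathrm{Im}[G_-m_2(T)]+o(r).$$

Equations (S8) and (S9) give $\mathcal H(t^*)=o(r)$, so (A3) holds.

Next, Eq. (4) gives $e^{4DT}|m_2(T)|=r+Dk$, where

$$k=-2\int_0^Te^{4Dt}\,\mathrm{Re}\big(z^2y^{-2}e^{-i\arg m_2}\big)dt+O(r).$$

The two half bursts together supply the whole integral $P$. By (A4) at both bursts, $k=|P|+O(\alpha)+o(1)$. We fix $\alpha$ so small that $|P|/2\le k\le2|P|$. This proves Eq. (S10), with $\hat r=Dk/(e^{4DT}-1)$. Since $\delta^{-2}\le T\le\delta^2/D$, we have $\hat r\in[D/\delta,\delta]$, and (A1) follows.

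Finally, Eq. (S4) gives

$$\|m'(T)\|\le e^{-9DT+CD}\delta r+CDr\le\delta e^{-4DT}r\le\delta|m_2(T)| .$$

The middle inequality uses $DT\le\delta^2$ and $\delta T\ge1/\delta$. This is (A2). ∎

### D. Construction of the solutions

Fix $\delta$, and take $\Lambda$ large compared with all previous constants. Note that $D\le\Lambda^{-2}$.

*The first crossing.* Choose $z$ on an outgoing branch with $|z|=D$. Give $\arg\zeta$ the density $[1+2\,\mathrm{Re}(\bar m_2\zeta^2)]/2\pi$, where $m_2=(2D/\delta)e^{i\vartheta}$. The corresponding densities of $\theta$ are within $\Lambda D$ of $1/2\pi$.

These states lie in the cone $|\xi_u|>|\xi_s|$, with $\mathcal H=O(D^2)$ and $m'=0$. The preceding estimates apply with $t^*$ replaced by $0$. A first burst occurs after a time $O(\ln(1/D))$. At that time $|m_2|=(2D/\delta)(1+O(\delta))$ and $\|m'\|=O(D|m_2|)$, and (A1)–(A3) hold. As $\vartheta$ goes around the circle, the final $m_2$ also winds once around zero, since it never vanishes on the way. Some interval of $\vartheta$ therefore produces a crossing.

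*The preliminary bursts.* Apply the lemma repeatedly with $T'=1/(\Lambda D)$. By Eq. (S10), after finitely many steps $r\ge|P|/(20T')$ on the whole crossing. Replace $T'$ by $\max(T'/2,T_+)$ and repeat. Throughout, $T'\ge\Lambda$ and $\ln(1/r_-)\le2\ln T'$, so Eq. (S9) holds. After finitely many stages, $r\ge|P|/(20T_+)$.

*The prescribed bursts.* Now apply the lemma with $T'=T_0,T_1,\dots$. Equation (S10) preserves the bound $r\ge|P|/(20T_+)$, and $T_-\ge\Lambda\ln T_+$ ensures Eq. (S9). The successive subpaths correspond to nested compact intervals of $\vartheta$. A point of their intersection gives the required solution. Equation (7) follows from Eqs. (S5) and (S7) and the bounds in Steps 1 and 3.

*Entropy.* Take $T_+=3T_-$, with $T_-$ large and fixed, and let $D\le1/(3\Lambda T_-)$. Use sequences with values in $\{T_-,3T_-\}$, and shift time so that $t_0=0$.

Suppose the amplitudes of two such solutions differ by less than $\sqrt{x_m}/4$ on $[0,4(n+1)T_-]$. By Eq. (7), each burst of one in this interval lies within a constant time of a burst of the other. For large $T_-$, their first $n$ symbols must then agree. There are thus $2^n$ uniformly separated orbits over this interval, and the entropy is at least $\ln2/(4T_-)$. ∎

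## III. Proof of Theorem 2

### A. One population in a constant field

Consider the drift $v=\nu'+2\,\mathrm{Im}(he^{-i\theta})$. For $D>0$ there is a unique stationary density. It depends smoothly on $(\nu',h,D)$, and only through the ray spanned by this triple.

If $v$ has no zero, the density is proportional to $(v-D\partial_\theta)^{-1}1$. Since $\mathrm{Re}\langle(v-D\partial_\theta)f,f\rangle=\int v|f|^2$, this inverse is bounded on $L^2$ uniformly in real $D$. By differentiation, the same holds on every Sobolev space $H^k$. The density is therefore smooth in its parameters through $D=0$, where it is a Poisson kernel, $a_l=Z^l$.

Put $S=\sum_{l\ge1}l|a_l|^2$ and $R=|Z|$. For $D>0$ we claim that

$$DS=\mathrm{Re}(h\bar Z),\qquad S\le\frac{R^2}{(1-R^2)^2}.\tag{S11}$$

Poisson kernels give equality in the second relation. The first follows on multiplying the stationary moment equations by $\bar a_l/l$ and summing real parts.

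For the second, let $h\neq0$, $t=|h|/D$ and $\gamma=-\nu'/D$. The decaying solution of the moment recurrence gives $|a_l|=|I_{l+i\gamma}(2t)/I_{i\gamma}(2t)|$. The product formula for modified Bessel functions [18] states that

$$|I_{l+i\gamma}(2t)|^2=\sum_{n\ge l}\binom{2n}{n-l}\frac{t^{2n}}{|\Gamma(n+1+i\gamma)|^2}.$$

Let $\pi_n$ be the probability law proportional to the terms with $l=0$. Using $\sum_{l\ge1} l\binom{2n}{n-l}=\frac n2\binom{2n}n$, we obtain

$$R^2=\sum_n\pi_n\frac n{n+1},\qquad S=\sum_n\pi_n\frac n2 .$$

For the law $\pi'_n\propto\binom{2n}nw^n(1+w)^{-2n}$, $0<w<1$, the same two averages equal $w$ and $w/(1-w)^2$. Choose $w$ so that $\pi$ and $\pi'$ have equal means.

The ratio $\pi_n/\pi'_n$ is log-concave and tends to zero. So $\pi-\pi'$ is nonnegative on a finite interval and negative outside it. Subtracting a suitable affine function from the concave function $n/(n+1)$ gives it the same sign pattern. Hence $R^2\ge w$, which proves the claim.

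### B. Existence and uniqueness

Take steady states other than incoherence, with $D\to0$. We pass to subsequences freely. In the co-rotating frame the populations have frequencies $\nu_1,\nu_2$, with $\nu_1+\nu_2=2\nu$.

Put $\Psi=\arg(Z_1Z_2)$. Equation (S11) gives $DS_j=R_1R_2\sin\Psi$ for both populations. Thus $S_1=S_2\equiv S>0$ and $R_j>0$. The first-moment equations are

$$\nu_j+iD=\eta_j+\bar\eta_j\,a_2^{(j)}\frac{\bar Z_j}{Z_j},\qquad \eta_j\equiv\frac{ih_j}{Z_j}=\epsilon-\frac{R_{3-j}}{R_j}e^{-i\Psi}.\tag{S12}$$

If $S\to\infty$, Eq. (S11) forces $R_j\to1$. Then $\nu_j=2(\epsilon-\cos\Psi)+o(1)$, which contradicts $\nu<2b$. So $S$ is bounded.

Let the normalized triples $(\nu_j,h_j,D)$ converge. A limit with no diffusion and with a zero of the drift would give an atomic limiting measure, and hence $S\to\infty$ by Fatou's lemma. By Section III.A, the densities therefore converge smoothly.

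If $S\to0$, both normalized fields tend to zero. Only the first harmonic responds at first order in the field, so $S=R_j^2(1+o(1))$ and $R_1/R_2\to1$. Equation (S12) then gives $|\epsilon-\nu|=1$, which is false in $\mathcal W$. Thus $S$ and both $R_j$ have positive limits, and $\sin\Psi\to0$.

Suppose $\eta_1\to0$. In the limit $R_2=\epsilon R_1$ and $\eta_2=\epsilon-1/\epsilon\ne0$, so population 2 is a Poisson kernel. Then $S=R_2^2/(1-R_2^2)^2$, violating Eq. (S11) for population 1. The case $\eta_2\to0$ is the same.

Both limits are therefore Poisson kernels, with equal amplitudes $R$. Equation (S12) becomes $\nu_j=\nu=(\epsilon\mp1)(1+R^2)$. Since $\nu<\epsilon+1$, we conclude that $\Psi\to0$ and $R^2=x_*$.

Near this limit, a single stationary density is parametrized, up to rotation, by $(R,\nu',D)$. At $D=0$ it has $\eta=\nu'/(1+R^2)$ and $S=R^2/(1-R^2)^2$. The map

$$(R,\nu')\mapsto\big(S,\ R^2\,\mathrm{Re}(\epsilon-\eta)\big)$$

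has a nonsingular Jacobian there, so it is injective on a fixed neighborhood for small $D$. It takes the same value on both populations. Hence $R_1=R_2$ and $\nu_1=\nu_2=\nu$ exactly.

Self-consistency now reduces to $|\epsilon-\eta(R,\nu,D)|=1$, after which $\Psi$ is determined. By the implicit function theorem, this equation has exactly one solution near $\sqrt{x_*}$, smooth in $D$. This proves (a).

### C. Linearization

Write $z_j=\sqrt{x_j}e^{i\varphi_j}$ and $\Phi=\varphi_1+\varphi_2$. For each population put $\mu_n=m_ne^{-in\varphi}$, $\chi=ih/z$ and $U=-u/z$. Dropping $\varphi_1-\varphi_2$ removes the rotation mode. Equations (S1)–(S3) and (S5) become

$$\dot x=2xy(\mathrm{Im}\chi-D\,\mathrm{Re}\,U),\qquad \dot\varphi=\nu-(1+x)\mathrm{Re}\chi-Dy\,\mathrm{Im}\,U,$$

$$\dot\mu_2=2i[y\,\mathrm{Re}\chi+D(1+x)\mathrm{Im}\,U]\mu_2-\frac{2D}{y^2}(x+2\ell\mu_2)+O(D\|m'\|),$$

where $U=(1+x)/y^2+O(\|m\|)$ and

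$$\chi_1=\epsilon(1-y_1\mu_2^{(1)})-\sqrt{x_2/x_1}\,e^{-i\Phi}(1-y_2\bar\mu_2^{(2)})+O(\|m'\|).$$

From now on $x=x_*$, so that $s=by$, and $\tilde D=D/y^2$. The steady state is smooth in $D$. Up to $O(D^2)$, it is

$$x_j=x,\qquad \Phi=\tilde D(1-2x/b),\qquad \mu_2=-i\tilde Dx/s,\qquad \mu'=0 .$$

Perturbations split into parts that are even and odd under exchange of the populations. Write $\delta\mu_2=p+iq$. Omitting the tail, the even part $(\delta x,\delta\Phi,p,q)$ evolves with the matrix

$$M_+=\begin{pmatrix}-2\tilde Dx(3+2x+\frac{2x}b)&2xy&0&-2xy^2(b+2)\\ -2b&-2\tilde D(1+x)(1-\frac xb)&2s(1+x)&0\\ -2\tilde D\frac{1+2x}y&0&-2\tilde D(2\ell+xy)&-2s\\ 0&0&2s&-4\tilde D\ell\end{pmatrix},$$

and the odd part $(\delta x,p,q)$ with

$$M_-=\begin{pmatrix}-2\tilde D(1+2x+2x^2-\frac{xy}b)&0&-2sxy\\ -2\tilde D(\frac{1+2x}y-\frac1b)&-2\tilde D(2\ell+xy+\frac{2xy}b)&-2s\\ 0&2s&-4\tilde D\ell\end{pmatrix}.$$

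The errors are $O(D)$ in the block by which $(p,q)$ drives $(\delta x,\delta\Phi)$, and $O(D^2)$ elsewhere. The opposite block is $O(D)$, so such errors change the characteristic polynomials only by $O(D^2)$. To that accuracy, these polynomials are

$$\Delta_+=(\lambda^2+2\tilde D\beta_1\lambda+4sx)(\lambda^2+2\tilde D\beta_2\lambda+4s^2)-8\tilde Dsx(1-4x^2)\lambda,\tag{S13}$$

$$\Delta_-=[\lambda+2\tilde D(1+x)]\,[\lambda^2+2\tilde D(\beta_2+xy/b)\lambda+4s^2].$$

The roots of $\Delta_-$ have negative real parts of order $D$. For $s\ne x$, those of $\Delta_+$ have real parts $\tilde D\rho_{1,2}+O(D^2)$.

### D. Spectrum of the full equation

On pairs of mean-zero functions, the linearization of Eq. (1) is

$$L_Df=Df''-(vf)'+\mathcal Ff .$$

The drift $v$ is strictly positive, and $\mathcal F$ is a smoothing operator of finite rank. Both depend smoothly on $D$.

*Convergence of eigenvalues.* Differentiate $(\lambda-L_D)f$ $k$ times, pair it with $\partial_\theta^{k+1}f$, and take real parts. The diffusion term drops out. For bounded $\lambda$ we obtain, uniformly in small $D\ge0$,

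$$\|f\|_{H^{k+1}}\le C_k\big(\|(\lambda-L_D)f\|_{H^k}+\|f\|_{H^k}\big).\tag{S14}$$

Normalized eigenfunctions with bounded eigenvalues are thus bounded in every $H^k$. The same holds for eigenfunctions modulo the smooth rotation mode.

By Eq. (S14) and compactness, $(\lambda-L_D)^{-1}:L^2\to H^1$ is uniformly bounded for small $D$ on compact subsets of the resolvent set of $L_0$. Also, $(\lambda-L_0)^{-1}$ maps $H^1$ to $H^2$, and $L_D-L_0:H^2\to L^2$ is $O(D)$. The resolvents therefore differ by $O(D)$ in operator norm on $H^1$.

Now take Riesz projections [19] in each parity sector. An eigenvalue $\lambda_0$ of $L_0$, of algebraic multiplicity $k$, gives exactly $k$ nearby eigenvalues of $L_D$, and their sum is $k\lambda_0+O(D)$. In the variables of Section III.C, $L_0$ is block triangular. Its eigenvalues, counted with multiplicity, are $\pm ins$ for $n\ge2$ in each sector, together with $\pm2i\sqrt{sx}$ in the even sector and $0$ in the odd one.

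*Elimination of the tail.* Consider eigenvalues $\lambda\to\lambda_0\notin\{\pm ins:n\ge3\}$, with normalized eigenfunctions. Linearize Eq. (S2) and its conjugate for $n\ge3$, in the variables $\mu_n$, and divide by $\lambda\mp ins$. Uniform smoothness first gives $\delta\mu'=O(D)$ in every polynomially weighted norm. Substituting this back gives

$$\delta\mu'=O(D|\delta\mu_2|+D^2).$$

The remaining finite part $\xi$ of the eigenvector has norm bounded below. It is therefore an exact eigenvector of a matrix that differs from $M_\pm$ by errors of the sizes allowed in Section III.C. Hence

$$\Delta_\pm(\lambda)=O(D^2).\tag{S15}$$

Under the hypothesis of (b), this proves the eigenvalue expansions and the instability assertion.

*No other instability.* Under the same hypothesis, suppose $\rho_1,\rho_2<0$. Assume that along a sequence $D\to0$ there are eigenvalues, modulo rotation, with $\mathrm{Re}\,\lambda\ge0$. Apply the energy estimate behind Eq. (S4) to the linearized tail equations. Since the steady state has $\mu_2=O(D)$ and $\mu'=O(D^2)$, it gives

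$$\|\delta\mu'\|\le C(|\delta\mu_2|+D|\xi|).$$

The equations for $\xi$ now show that $\lambda$ is bounded. By Eq. (S14), a subsequence of the eigenvectors converges to an eigenvector of $L_0$, modulo rotation, with $\|\delta\mu'\|\le C|\delta\mu_2|$.

If $\delta\mu_2\ne0$, its eigenvalue is $\pm2is$. Otherwise it is tangent to the OA manifold, and its eigenvalue is $0$ or $\pm2i\sqrt{sx}$. In every case Eq. (S15) applies and gives $\mathrm{Re}\,\lambda<0$ for small $D$. This contradiction completes (b).

*The resonance.* If $s=x$, then $2is$ has multiplicity two in the even sector. By Eqs. (S13) and (S15), both nearby eigenvalues satisfy

$$(\lambda-2is)^2=-i\tilde Dx(1-4x^2)+O(D^{3/2}).$$

Their sum is $4is+O(D)$, so for $x\ne1/2$ they take opposite square roots. One of them has real part $\sqrt{\tilde Dx|1-4x^2|/2}+O(D)$. Substituting $x=1-1/\epsilon$ and $\tilde D=\epsilon^2D$ proves (c). ∎
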